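# Subsampled Curvature Can Trap Stochastic L-BFGS at Any Nondegenerate Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic damped L-BFGS methods whose curvature pairs are computed on independent mini-batches. We prove that every nondegenerate saddle point of every \(C^2\) function traps these methods for a suitable splitting of the function into a finite sum. From an open set of initial points, they converge to the saddle with probability tending to one as the scale of a polynomially decaying step size tends to zero. This holds for every finite memory, with or without variance reduction, provided the interval that safeguards the scaling parameter is wide enough. With variance reduction, it survives all small \(C^2\) perturbations of the problem. On an explicit quadratic in dimension \(n\), with step size \(1/n\), the variance-reduced method needs \(e^{\Omega(n)}\) iterations to get below the saddle value, despite random initialization and periodic isotropic perturbations. Gradient descent needs \(O(n\log n)\). Conversely, under bounded full-rank gradient noise and step sizes of order \(k^{-\beta}\), \(0<\beta<1\), no predictable preconditioner with uniformly controlled spectrum can cause convergence to a nondegenerate saddle.

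## 1 Introduction and related work

We study the finite-sum problem
\[
\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
where the \(f_i\) are smooth and may be nonconvex. Stochastic L-BFGS methods precondition a gradient estimate with a matrix built from mini-batch gradient differences [3, 4]. Wang et al. [2] made them applicable to nonconvex problems through damping, and combined them with the variance reduction of SVRG [5]. Lotfi et al. [1] added a control of the extreme eigenvalues and proposed the resulting method, VARCHEN, for deep learning. The guarantees in [1, 2] concern stationarity only. They leave open whether the limit can be a saddle point.

Much is known for first-order methods. Gradient descent avoids strict saddles from almost every initial point [7], also with varying step sizes or a stabilized line search [8, 9]. Stochastic gradient descent (SGD) avoids them under exciting noise [6], and Qiu et al. [10] weaken that assumption. Gradient descent can be exponentially slow to escape [15], but isotropic perturbations give polylogarithmic dependence on the dimension, for gradient descent [11] and for a variant of SVRG [12]. Staib et al. [13] treat preconditioners that stay close to a Lipschitz function of the iterate. An L-BFGS matrix is not of this kind, because it depends on the *directions* of the recent steps.

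On the negative side, Dauphin et al. [14] argued informally that BFGS-type methods cannot escape saddles because they ignore negative curvature. SGD with a large constant step can converge to a local maximum [16], and stochastic subgradient methods can be attracted to nonminimizers of nonsmooth functions [20]. The mechanism studied here acts on smooth problems and persists as the step size vanishes. It is closest in spirit to the counterexample of Reddi et al. [17] for Adam, where rare samples correlate the length of a step with its direction. We know of no published result that establishes saddle attraction for stochastic L-BFGS.

#### Notation

We write \(\|\cdot\|\) for the Euclidean and operator norms. A *nondegenerate saddle* is a stationary point whose Hessian is nonsingular and indefinite. For step sizes \(\alpha_k>0\), we set \(t_k=\sum_{j<k}\alpha_j\).

### 1.1 Framework and definitions

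A *batch* \(\xi\) consists of \(m\) indices drawn independently and uniformly, and \(f_\xi\) is the average of the corresponding \(f_i\). The batches \(\xi_0,\xi_1,\dots\) are independent, and \(\mathcal F_k\) is the information available before \(\xi_k\) is drawn. We consider two gradient estimators:
\[
\text{(plain)}\quad g_k=\nabla f_{\xi_k}(x_k),\qquad\quad
\text{(VR)}\quad g_k=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(\bar x)+\nabla f(\bar x).
\]
Here \(\bar x\) is the first iterate of the current *epoch* of \(M\) iterations. For \(M=1\), the VR estimator is the exact gradient.

> **Algorithm 1** (stochastic damped L-BFGS). Choose \(x_0\), a memory \(p\ge1\), \(\eta\in(0,1)\) and \(0<\underline\gamma<\overline\gamma\). Set \(H_0=I\). For \(k=0,1,\dots\):
>
> 1. Draw \(\xi_k\) and set \(x_{k+1}=x_k-\alpha_kH_kg_k\).
> 2. Set \(s_k=x_{k+1}-x_k\) and \(y_k=\nabla f_{\xi_k}(x_{k+1})-\nabla f_{\xi_k}(x_k)\). If \(s_k=0\), keep the matrix and skip steps 3–5.
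> 3. Let \(\gamma_{k+1}\) be the projection of \(y_k^\top y_k/s_k^\top y_k\) onto \([\underline\gamma,\overline\gamma]\), or \(\underline\gamma\) if \(s_k^\top y_k\le0\).
> 4. Store \(s_k\) and \(\hat y_k=\theta y_k+(1-\theta)\gamma_{k+1}s_k\), with the largest \(\theta\in[0,1]\) such that \(s_k^\top\hat y_k\ge\eta\gamma_{k+1}\|s_k\|^2\).
> 5. Select some of the last \(p\) pairs, including the newest, by any rule based on the past. Obtain \(H_{k+1}\) from \(\gamma_{k+1}^{-1}I\) by applying, from oldest to newest,
> \[H\mapsto VHV^\top+\frac{ss^\top}{s^\top\hat y},\qquad V=I-\frac{s\hat y^\top}{s^\top\hat y}.\]

Keeping all \(p\) pairs gives the methods of [2], with an upper safeguard on \(\gamma_k\). The freedom in step 5 covers the eigenvalue control of VARCHEN. We read the clipped quantity in [1] as the scaling of \((H_k^0)^{-1}\), in agreement with the unclipped formula given there. The following bounds are of the type proved in [1, 2].

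**Lemma 1.1.** *If all pairs satisfy \(\|y\|\le L\|s\|\), then \(\lambda I\preceq H_k\preceq\Lambda I\), where \(\lambda,\Lambda>0\) depend only on \(L,p,\eta,\underline\gamma,\overline\gamma\).*

### 1.2 Contributions and organization

Section 2 gives a condition on the batch Hessians under which Algorithm 1, with small nonincreasing steps, is attracted to a saddle. It then shows that the condition can be met at any nondegenerate saddle, that it holds for a two-layer network with weight decay, and that periodic random perturbations are not an efficient remedy.

Section 3 identifies the ingredients of the trap. For suitable decaying steps, it disappears if the preconditioner is removed or if the gradient noise has full rank at the saddle. Section 4 concludes, and all proofs are in Appendix A.

## 2 Attraction to saddle points by subsampled curvature

### 2.1 Formulation and assumptions

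Let \(A_1,\dots,A_N\) be symmetric matrices with mean \(A\) and batch means \(A_\xi\). They serve as reference Hessians.

**Assumption 1.** There is a subspace \(\mathcal S\), with \(\{0\}\ne\mathcal S\ne\mathbb R^n\), such that:

(a) every \(A_\xi\) acts on \(\mathcal S\) as a scalar \(h_\xi\in(\underline\gamma,\overline\gamma)\);

(b) at least one batch is *isotropic*, that is, \(A_\xi=h_\xi I\);

(c) the matrices \(K_\xi=I-A_\xi/h_\xi\) satisfy \(\mathbb E\|K_\xi\|<1\);

(d) there is \(\omega>0\) such that \(u^\top Fu\ge(\mu+\omega)\|u\|^2\) for all \(u\in\mathcal S^\perp\).

To define \(F\) and \(\mu\), let \(h=\mathbb E h_\xi\) and \(\bar K=\mathbb EK_\xi\). Let \(R_\xi=A/h\) for the VR estimator and \(R_\xi=A_\xi/h_\xi\) for the plain one. Then \(\mu=h\,\mathbb E[1/h_\xi]\) and
\[
F=\mathbb E\Big[\frac1{h_\xi}\Big]A+h\,\mathbb E\Big[\frac{K_\xi}{h_\xi}\Big](I-\bar K)^{-1}\mathbb E[K_\xi R_\xi]+h\,\mathbb E\Big[\frac{K_\xi R_\xi}{h_\xi}\Big].\tag{1}
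\]
The matrix \(F\) equals \(\mu I\) on \(\mathcal S\) and preserves \(\mathcal S^\perp\).

The actual Hessians only need to be near the reference ones.

**Assumption 2.** We have \(\nabla f(x^*)=0\). On the ball of radius \(r\le\infty\) around \(x^*\), each \(f_i\) is \(C^2\) and \(\|\nabla^2f_i(x)-A_i\|\le\delta\). For the plain estimator, we also require \(\nabla f_i(x^*)=0\) for all \(i\).

We set \(L=1+\max_i\|A_i\|\) and define the open cone
\[
\mathcal C(\zeta)=\{v+u:\ v\in\mathcal S,\ u\in\mathcal S^\perp,\ \|u\|<\zeta\|v\|\}.
\]

### 2.2 Convergence analysis

We will show that, in a narrow cone, the average of \(H_kg_k\) is close to \(F(x_k-x^*)\). For the VR estimator, (1) simplifies to
\[
F=DA,\qquad D=\mathbb E[1/h_\xi]\,I+\mathbb E[K_\xi/h_\xi](I-\bar K)^{-1}.\tag{2}
\]
The effective preconditioner \(D\) can be **indefinite**, although every \(H_k\) is positive definite. A batch with little curvature along \(\mathcal S\) makes the next step long. If that batch has much more curvature across \(\mathcal S\), the secant equation also reverses the transverse component of the step. These rare long steps can outweigh all the others.

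**Theorem 2.1.** *Let Assumption 1 hold for the chosen estimator, and fix \(p,\eta,M\). There are positive constants \(\zeta,\delta,\bar\alpha,c,\tau_0\) with the following property. Suppose that Assumption 2 holds with this \(\delta\), that the steps are nonincreasing with \(\alpha_0\le\bar\alpha\), and that*
\[
x_0-x^*\in\mathcal C(\zeta),\qquad \|x_0-x^*\|\le r/4 .
\]
*Then, for each \(T\le\infty\), with probability at least \(1-2\sum_{k<T}e^{-c/\alpha_k}\), all \(k\le T\) satisfy*
\[
f(x_k)>f(x^*),\qquad \|x_k-x^*\|\le3e^{-ct_k}\|x_0-x^*\|,
\]
*and \(x_k-x^*\in\mathcal C(\zeta/2)\) whenever \(t_k\ge\tau_0\).*

*The conclusion also holds if the memory initially contains arbitrary pairs with \(\|y\|\le L\|s\|\), processed as in steps 3–5. The constants depend only on \(p,\eta,M,\underline\gamma,\overline\gamma,L,\omega\) and the joint law of \((h_\xi,\|K_\xi\|)\). In particular, they do not depend on \(n\).*

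For \(\alpha_k=a(k+1)^{-\beta}\) with \(0<\beta\le1\), the probability that \(x_k\to x^*\) therefore tends to one as \(a\to0\). This family includes the schedules analyzed in [1, 2]. For a constant step \(\alpha\), the theorem gives trapping for \(e^{\Omega(1/\alpha)}\) iterations.

Our main result is that the objective itself offers no protection.

**Theorem 2.2.** *Let \(f\in C^2(\mathbb R^n)\), fix finitely many nondegenerate saddles of \(f\), and fix a batch size \(m\ge1\). There are a splitting \(f=N^{-1}\sum_if_i\), with each \(f_i-f\) smooth and compactly supported, and a compact interval \(\Gamma\subset(0,\infty)\) with the following property.*

*Run Algorithm 1 with either estimator, any \(p,\eta,M\), and any safeguards such that \((\underline\gamma,\overline\gamma)\supset\Gamma\). Each of the chosen saddles \(x^*\) lies in the closure of an open set \(\mathcal U\) such that, for \(\alpha_k=a(k+1)^{-\beta}\) with \(0<\beta\le1\),*
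\[
\lim_{a\to0}\ \inf_{x_0\in\mathcal U}\ \mathbb P(x_k\to x^*)=1 .
\]
*For the VR estimator, the conclusion persists, at nearby nondegenerate saddles, under all sufficiently small \(C^2\) perturbations of the \(f_i\).*

### 2.3 A two-layer network

Consider the linear network with weights \(x^{(1)},x^{(2)}\), unit inputs, square loss and weight decay:
\[
f_i(x)=5\big[(x^{(1)}x^{(2)}-z_i)^2+\|x\|^2\big],\qquad i=1,\dots,100 .
\]
Let 98 labels \(z_i\) be \(0\), one be \(-0.95\), and one be \(299\). The only stationary points of \(f\) are two global minimizers and a nondegenerate saddle at the origin.

Take \(m=1\), \(A_i=\nabla^2f_i(0)\) and \(\mathcal S=\operatorname{span}\{(1,-1)\}\). The Hessians are as follows.

| Number of samples | \(h_i\) | Eigenvalue \(\lambda_i\) on \(\mathcal S^\perp\) | \(K_i\) on \(\mathcal S^\perp\) |
|---|---|---|---|
| 98 | 10 | 10 | 0 |
| 1 | 0.5 | 19.5 | −38 |
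| 1 | 3000 | −2980 | 299/150 |

We have \(\mathbb E\|K_\xi\|<0.4\), \(h=39.805\), \(\mathbb E[1/h_\xi]\approx0.1180\) and \(\mu\approx4.70\). On \(\mathcal S^\perp\),
\[
A=-19.805,\qquad \bar K\approx-0.3601,\qquad \mathbb E[K_\xi/h_\xi]\approx-0.7600 .
\]
Formula (2) gives \(D\approx-0.441\) and \(F\approx8.73>\mu\) on \(\mathcal S^\perp\).

Theorem 2.1 thus applies to the VR estimator with the values \(p=10\), \(\eta=1/4\) and \([\underline\gamma,\overline\gamma]=[0.1,10^5]\) used in [1]. With small decaying steps, the method converges to the zero network from an open set, with probability close to one.

### 2.4 Random perturbations in high dimension

The usual remedy for saddles is to add an isotropic vector to the iterate from time to time [11, 12]. In high dimension, such a vector can simply put the iterate back in the cone.

**Corollary 2.3.** *Let \(f_i(x)=\frac12x^\top\operatorname{diag}(h_iI_{n-1},\lambda_i)x\), with the 100 pairs of the table. Run Algorithm 1 with the VR estimator, \(m=1\), fixed parameters with \(\underline\gamma<0.5\) and \(\overline\gamma>3000\), and a constant step \(\alpha\le\bar\alpha\). Draw \(x_0\ne0\) from a rotation-invariant law.*

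*At the start of some epochs, add to the iterate a vector with an independent uniform direction. The times and lengths may depend on the past, but the times must be at least \(\tau_0/\alpha\) iterations apart from each other and from \(0\). No pair is formed across a jump, and the memory may be kept or emptied. Then, for \(T\ge1\),*
\[
\mathbb P\Big(\min_{k\le T}f(x_k)\le0\Big)\le CT^2\big(e^{-c/\alpha}+e^{-cn}\big),
\]
*where \(\bar\alpha,\tau_0,c,C>0\) do not depend on \(n\).*

For \(\alpha=1/n\) and \(n\) large, the method thus stays above the saddle value for \(e^{\Omega(n)}\) iterations, with probability \(1-e^{-\Omega(n)}\).

Compare gradient descent with the same step and initial point. It shrinks the first \(n-1\) coordinates and multiplies the last by \(1+19.805\alpha\) at each iteration. With probability \(1-O(n^{-1/2})\), the last coordinate of \(x_0\) has magnitude at least \(\|x_0\|/n\). Gradient descent then reaches \(f<0\) in \(O(n\log n)\) iterations.

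## 3 Saddle avoidance without preconditioning or with persistent noise

We first remove the preconditioner. The following statement is in the line of [7, 9, 10], and we include it for comparison.

**Proposition 3.1.** *Let the \(f_i\) be \(C^2\) with Lipschitz gradients, and let \(x^*\) be a nondegenerate saddle of \(f\). Set \(H_k=I\), which gives SGD or SVRG. Suppose that \(\sum\alpha_k=\infty\), that \(\sum\alpha_k^2<\infty\), and that \(\sup_k\alpha_k\) is small enough. Then \(\mathbb P(x_k\to x^*)=0\) for almost every \(x_0\).*

We next keep the preconditioner and let the noise persist. The result extends the conclusion of Pemantle [6] to preconditioners that may depend on the past in any way.

**Theorem 3.2.** *Let \(f\) be \(C^2\) near a nondegenerate saddle \(x^*\), and let*
\[
x_{k+1}=x_k-\alpha_kH_k(\nabla f(x_k)+\varepsilon_k),\qquad \alpha_k=a(k+1)^{-\beta},\quad a>0,\quad 0<\beta<1,
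\]
*be an adapted process. Suppose that \(H_k\) is symmetric and \(\mathcal F_k\)-measurable, with \(\lambda I\preceq H_k\preceq\Lambda I\) for constants \(\lambda,\Lambda>0\). Suppose also that there are \(B,\sigma>0\) such that, whenever \(x_k\) is near \(x^*\),*
\[
\mathbb E[\varepsilon_k\mid\mathcal F_k]=0,\qquad\|\varepsilon_k\|\le B,\qquad\mathbb E[\varepsilon_k\varepsilon_k^\top\mid\mathcal F_k]\succeq\sigma^2I .
\]
*Then \(\mathbb P(x_k\to x^*)=0\).*

Together, these results show that combining two safe techniques can produce an unsafe one.

**Corollary 3.3.** *Let \(f\) be \(C^2\) with a Lipschitz gradient and a nondegenerate saddle \(x^*\). There is a splitting of \(f\) such that, for wide enough safeguards, \(\beta\in(\frac12,1)\) and \(\alpha_k=a(k+1)^{-\beta}\) with \(a\) small:*

1. *SVRG almost surely avoids \(x^*\), from almost every initial point;*
2. *Algorithm 1 with the plain estimator almost surely avoids \(x^*\), from every initial point;*
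3. *Algorithm 1 with the VR estimator converges to \(x^*\) from an open set, with probability tending to one as \(a\to0\).*

## 4 Conclusions and future work

Damping and eigenvalue control make each \(H_k\) positive definite, but they do not make the effective preconditioner positive definite. For a suitable splitting, and when the gradient noise vanishes at the saddle, stochastic L-BFGS with small steps can be attracted to any nondegenerate saddle. Variance reduction makes the noise vanish at every such point. A second-order guarantee for these methods must therefore restrict the batch Hessians or change the algorithm.

The splittings we use have very heterogeneous batch Hessians, and we make no claim about how often they arise in practice. We treat independent batches, finite memory and small steps. For constant steps we prove exponentially long trapping, not convergence. Sampling without replacement, and the least heterogeneity that allows a trap, are natural next questions.

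## Appendix A Proofs

### Proof of Lemma 1.1

Each stored pair satisfies \(s^\top\hat y\ge\eta\underline\gamma\|s\|^2\) and \(\|\hat y\|\le(L+\overline\gamma)\|s\|\). Hence \(\|V\|\le(L+\overline\gamma)/(\eta\underline\gamma)\), and one update gives
\[
\|H_+\|\le\|V\|^2\|H\|+\frac1{\eta\underline\gamma},\qquad
H_+^{-1}\preceq H^{-1}+\frac{\hat y\hat y^\top}{s^\top\hat y}\preceq H^{-1}+\frac{(L+\overline\gamma)^2}{\eta\underline\gamma}I .
\]
At most \(p\) updates are applied to \(\gamma_k^{-1}I\). ∎

### Proof of Theorem 2.1

The direction of the step changes at every iteration, while the iterate moves slowly. We average over the fast variable, as is usual in stochastic approximation [18].

Set \(x^*=0\). We choose \(\zeta\) small, let \(J\) be the least multiple of \(M\) with \(J\ge\zeta^{-2}\), and put \(\delta=\zeta^2\). We then choose \(\bar\alpha\) small, with at least \(J\bar\alpha\le\zeta^2\). Constants in \(O(\cdot)\) depend only on the data listed in the theorem, and not on \(\zeta\), \(J\) or \(\bar\alpha\).

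**Setting for one block.** Consider \(J\) iterations that begin at the start of an epoch, and number them from \(0\). Expectations are conditional on the earlier history. Suppose that the block starts at \(x=v+u\in\mathcal C(2\zeta)\), with \(\|x\|\le r/2\).

By Lemma 1.1 and induction, the iterates of the block stay in the ball of Assumption 2, and
\[
\|x_k-x\|=O(J\bar\alpha)\|x\|,\qquad H_kg_k=O(\|x\|).\tag{3}
\]
Put \(h'_\xi=h\) for the VR estimator and \(h'_\xi=h_\xi\) for the plain one. Then \(h'_\xi R_\xi\) equals \(A\) or \(A_\xi\), respectively. With
\[
e=v/\|v\|,\qquad b_k=R_{\xi_k}u/\|v\|\in\mathcal S^\perp,
\]
we have \(b_k=O(\zeta)\). Assumption 2 and (3) give
\[
g_k=h'_{\xi_k}\|v\|\,\big(e+b_k+O(\zeta^2)\big).
\]
Define
\[
d_k=\frac{H_kg_k}{h'_{\xi_k}\|v\|}=H_k(e+b_k)+O(\zeta^2).
\]
For small \(\zeta\), we have \(e^\top d_k\ge\lambda/2\). We may therefore write \(d_k=(e^\top d_k)(e+w_k)\), with \(w_k\perp e\) and \(w_k=O(1)\).

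The matrices of Algorithm 1 do not change if \(s_k\) and \(y_k\) are multiplied by a common nonzero scalar. We thus normalize
\[
s_k=e+w_k,\qquad y_k=h_{\xi_k}e+A_{\xi_k}w_k+O(\zeta^2).\tag{4}
\]
Note that \(A_{\xi_k}w_k\perp e\). Finally, set
\[
W_k=K_{\xi_{k-1}}w_{k-1},\qquad\rho_k^2=\zeta^2+\sum_{j=1}^p\|w_{k-j}\|^2 .
\]
The vector \(W_k\) is orthogonal to \(e\) and \(\mathcal F_k\)-measurable.

**Lemma A.1.** *For \(p\le k<J\),*
\[
d_k=\frac{e+b_k+W_k}{h_{\xi_{k-1}}}+O(\rho_k^2),\qquad w_k=b_k+W_k+O(\rho_k^2).\tag{5}
\]

*Proof.* All terms are bounded, so we may assume that \(\rho=\rho_k\) is below a small constant. By (4), each of the last \(p\) pairs is within \(O(\rho)\) of \((e,h_{\xi_j}e)\). Assumption 1(a) and \(\eta<1\) then imply that none of them is clipped or damped.

Write \(s,y,w,\tilde h,\tilde A\) for the quantities of iteration \(k-1\). Then \(\gamma_k=\tilde h+O(\rho)\). Let \(H'\) be the matrix just before the last update.

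Updates with exact pairs \((e,h_{\xi_j}e)\) do not alter the action of \(I/\tilde h\) on \(e^\perp\). The update is Lipschitz in \((H,s,y)\) near such pairs. Hence \(\|H'\|=O(1)\) and
\[
H'z=z/\tilde h+O(\rho)\|z\|\qquad\text{for all }z\perp e .
\]
Since \(w\), \(\tilde Aw\) and \(b_k\) are orthogonal to \(e\),
\[
s^\top y=\tilde h+O(\rho^2),\qquad s^\top(e+b_k)=1+O(\rho^2).
\]
It follows that
\[
V^\top(e+b_k)=z+O(\rho^2),\qquad z:=b_k-\tilde Aw/\tilde h .
\]
Here \(z\perp e\) and \(z=O(\rho)\). Moreover \(y^\top z=O(\rho^2)\), so \(Vz=z+O(\rho^2)\). Therefore
\[
H_k(e+b_k)=\frac z{\tilde h}+\frac{e+w}{\tilde h}+O(\rho^2),
\]
which is the first identity. Dividing by \(e^\top d_k=1/\tilde h+O(\rho^2)\) gives the second. ∎

Long runs of unfavorable batches can make \(w_k\) large. The next lemma shows that they have a negligible effect on the mean. By Assumption 1(c), we can fix \(q\in(1,2]\) with \(\kappa:=(\mathbb E\|K_\xi\|^q)^{1/q}<1\). Put
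\[
\vartheta=\zeta^q\log(1/\zeta)=o(\zeta).
\]

**Lemma A.2.** \(\displaystyle \mathbb E\sum_{k<J}H_kg_k=J\big(Fx+O(\vartheta)\|x\|\big).\)

*Proof.* We first show that \(\mathbb E\|w_k\|^2=O(\vartheta)\) after \(O(\log(1/\zeta))\) iterations.

Fix a value \(h^\circ\) taken by an isotropic batch. Suppose that \(\xi_{j-p},\dots,\xi_{j-1}\) all have \(A_\xi=h^\circ I\). Their pairs satisfy \(y=h^\circ s+O(\zeta^2)\|s\|\), whatever their directions. Hence \(H_j=I/h^\circ+O(\zeta^2)\), and so \(w_j=O(\zeta)\).

Call \(\tau\) a *reset* if \(\xi_{\tau-2p},\dots,\xi_{\tau-1}\) are all of this kind. By the above and (5), there is a constant \(C_0\) such that \(\|w_j\|\le C_0\zeta\) for \(\tau-p\le j\le\tau\) at every reset, and
\[
\|w_k\|\le\|K_{\xi_{k-1}}\|\,\|w_{k-1}\|+C_0\zeta+C_0\sum_{j=1}^p\|w_{k-j}\|^2\qquad(k\ge p).\tag{6}
\]

Choose a constant \(\varrho>0\) with \(\kappa+C_0p\varrho<1\). Define \(U_k=C_0\zeta\) for \(k<p\), and
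\[
U_k=\|K_{\xi_{k-1}}\|\,U_{k-1}+C_0\zeta+C_0\varrho\sum_{j=1}^pU_{k-j}\qquad(k\ge p).
\]
The variable \(U_{k-1}\) is independent of \(\xi_{k-1}\). Minkowski's inequality and induction give \((\mathbb EU_k^q)^{1/q}=O(\zeta)\), uniformly in \(k\).

Choose \(\ell=O(\log(1/\zeta))\) such that \(\ell\) consecutive batches contain the \(2p\) batches of a reset with probability at least \(1-\zeta^2\). Let \(k\ge\ell\). Suppose that this event occurs for \(\xi_{k-\ell},\dots,\xi_{k-1}\), and that \(U_j\le\varrho\) for \(k-\ell\le j\le k\). Induction on (6), starting at the reset, then gives \(\|w_k\|\le U_k\).

By Markov's inequality, these conditions fail with probability \(O(\zeta^2+\ell\zeta^q)\). Since \(w_k\) is bounded,
\[
\mathbb E\|w_k\|^2\le\varrho^{2-q}\,\mathbb EU_k^q+O(\zeta^2+\ell\zeta^q)=O(\vartheta).
\]
Thus \(\mathbb E\rho_k^2=O(\vartheta)\) for \(k\ge\ell+p\).

We now compute the mean. By (5),
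\[
W_{k+1}=K_{\xi_k}(W_k+b_k)+O(\rho_k^2),
\]
and \(W_k\) is independent of \(\xi_k\). For \(k\ge\ell+p\), this gives
\[
\mathbb EW_{k+1}=\bar K\,\mathbb EW_k+\mathbb E[K_\xi R_\xi]\,u/\|v\|+O(\vartheta),
\]
\[
\mathbb E[W_{k+1}/h_{\xi_k}]=\mathbb E[K_\xi/h_\xi]\,\mathbb EW_k+\mathbb E[K_\xi R_\xi/h_\xi]\,u/\|v\|+O(\vartheta).
\]
Since \(\|\bar K\|<1\), after \(O(\log(1/\zeta))\) further iterations we have
\[
\mathbb EW_k=(I-\bar K)^{-1}\mathbb E[K_\xi R_\xi]\,u/\|v\|+O(\vartheta).
\]
Next, (5) yields
\[
H_kg_k=\frac{h'_{\xi_k}R_{\xi_k}x+h'_{\xi_k}\|v\|W_k}{h_{\xi_{k-1}}}+O(\rho_k^2)\|v\| .
\]
We have \(\mathbb E[h'_\xi R_\xi]=A\), \(\mathbb Eh'_\xi=h\) and \(K_\xi R_\xi v=0\). Taking expectations and comparing with (1), we obtain
\[
\mathbb E[H_kg_k]=Fx+O(\vartheta)\|x\|
\]
for all but the first \(O(\log(1/\zeta))\) iterations. Those iterations contribute \(O(\log(1/\zeta))\|x\|=O(J\vartheta)\|x\|\) to the sum. ∎

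**Drift across blocks.** Return to the original numbering, and put \(X_j=x_{jJ}\) and \(a_j=\alpha_{jJ}\). Let \(\bar j\) be the first index such that \(X_j\notin\mathcal C(2\zeta)\) or \(\|X_j\|>r/2\). For \(x=v+u\), define
\[
\Phi(x)=\|u\|^2/\|v\|^2,\qquad\Psi(x)=\log\|v\| .
\]
On \(\mathcal C(3\zeta)\), their gradients are \(O(\zeta/\|x\|)\) and \(O(1/\|x\|)\), respectively, and their Hessians are \(O(\|x\|^{-2})\). Assumption 1(d) gives
\[
\nabla\Phi(x)^\top Fx=\frac{2u^\top Fu}{\|v\|^2}-2\mu\Phi(x)\ge2\omega\Phi(x),\qquad\nabla\Psi(x)^\top Fx=\mu .
\]

For \(j<\bar j\), replacing each step size in block \(j\) by \(a_j\) changes \(X_{j+1}\) by \(O(J(a_j-a_{j+1}))\|X_j\|\). Taylor's formula and Lemma A.2 therefore give
\[
\begin{aligned}
\Phi(X_{j+1})-\Phi(X_j)&=Y_j+O(J(a_j-a_{j+1})),\\
\Psi(X_{j+1})-\Psi(X_j)&=Y'_j+O(J(a_j-a_{j+1})),
\end{aligned}\tag{7}
\]
where \(Y_j,Y'_j=O(Ja_j)\) and
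\[
\begin{aligned}
\mathbb E[Y_j\mid\mathcal F_{jJ}]&\le Ja_j\big(-2\omega\Phi(X_j)+O(\zeta\vartheta+J\bar\alpha)\big),\\
\mathbb E[Y'_j\mid\mathcal F_{jJ}]&\le Ja_j\big(-\mu+O(\vartheta+J\bar\alpha)\big).
\end{aligned}
\]
Since \(\zeta\vartheta=o(\zeta^2)\), we can fix \(\zeta\), then \(\bar\alpha\), and find \(c_1>0\) such that the following hold.

- The second conditional mean is at most \(-2c_1Ja_j\).
- The first is at most \(-2c_1Ja_j\) whenever \(\Phi(X_j)\ge\zeta^2/16\).
- The remainders in each line of (7), which telescope, total at most \(\zeta^2/100\).
- Within one block, \(\Phi\) changes by at most \(\zeta^2/100\).

**Concentration.** Fix \(j_0\), and let \(\theta=c_2/(Ja_{j_0})\) with \(c_2>0\) small. Because \(e^z\le1+z+z^2\) for \(|z|\le1\), and \(a_i\le a_{j_0}\) for \(i\ge j_0\), the process
\[
\exp\Big(\theta\sum_{j_0\le i<j}(Y_i+c_1Ja_i)\Big)
\]
is a supermartingale when stopped at \(\bar j\) or at the first \(j\ge j_0\) with \(\Phi(X_j)<\zeta^2/16\). By the maximal inequality, the stopped sum reaches \(\zeta^2/32\) with probability at most \(e^{-c/a_{j_0}}\), for some \(c\in(0,c_1]\). The same bound holds for the sum of the \(Y'_i+c_1Ja_i\), started at \(0\) and stopped at \(\bar j\).

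Exclude these events for all \(j_0\) with \(j_0J<T\). This removes probability at most \(2\sum_{k<T}e^{-c/\alpha_k}\). Now take \(j\le\bar j\) with \(jJ\le T\).

If \(\Phi(X_i)\ge\zeta^2/16\) for all \(i<j\), the bound with \(j_0=0\) gives \(\Phi(X_j)\le1.1\zeta^2-c_1t_{jJ}\). Otherwise, let \(j_0-1\) be the last \(i<j\) with \(\Phi(X_i)<\zeta^2/16\). Then
\[
\Phi(X_j)\le\zeta^2\Big(\frac1{16}+\frac1{32}+\frac2{100}\Big)<\frac{\zeta^2}8 .
\]
In both cases,
\[
\Phi(X_j)\le\max\{1.1\zeta^2-c_1t_{jJ},\ \zeta^2/8\},\qquad\Psi(X_j)\le\Psi(X_0)+\tfrac12-c_1t_{jJ}.
\]
For \(\zeta\le1/4\), it follows that \(\|X_j\|\le2e^{-c_1t_{jJ}}\|x_0\|\le r/2\) and that \(X_j\in\mathcal C(2\zeta)\). Hence \(j\neq\bar j\), so these bounds hold for all \(j\) with \(jJ\le T\).

By (3), they extend to the intermediate iterates, with the factor \(3\) and with \(\tau_0=1+\zeta^2/c_1\). Finally, for \(x\in\mathcal C(2\zeta)\) in the ball and \(\zeta\) small,
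\[
f(x)-f(0)\ge\tfrac12\big(x^\top Ax-\delta\|x\|^2\big)>0 .\qquad∎
\]

### Proof of Theorem 2.2

At one of the saddles, let \(A=\nabla^2f(x^*)\). Let \(h\) be the smallest positive eigenvalue of \(A\), let \(\mathcal S\) be its eigenspace, and let \(\Pi\) be the orthogonal projector onto the negative eigenspace.

Choose rationals \(\varrho_1,\varrho_3\in(0,\frac12)\) and numbers \(\kappa_1,\kappa_3>0\), to be specified below. Let \(N\to\infty\) through common multiples of the denominators. We use four types of components.

| Type | Number | Hessian \(A_i\) |
|---|---|---|
| 1 | \(\varrho_1N\) | \(N^{-3}(I+\kappa_1\Pi)\) |
| 2 | all remaining | \(N^{-2}I\) |
| 3 | \(\varrho_3N\) | \(N^{-1}(I+\kappa_3\Pi)\) |
| 4 | 1 | \(NA\) minus the sum of the others, which is \(NA+O(1)\) |

These matrices have mean \(A\) and are all functions of \(A\). For large \(N\), they are positive scalars on \(\mathcal S\). Let \(\Gamma\) contain these scalars. Then Assumption 1(a) holds, and a batch made of type 2 gives (b).

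As \(N\to\infty\), the matrix \(K_\xi\) is determined by the highest type in \(\xi\). For types 1, 2, 3 and 4, it tends to \(-\kappa_1\Pi\), \(0\), \(-\kappa_3\Pi\) and \(I-A/h\), respectively. The probabilities that the highest type is 1, 3 or 4 tend to
\[
\pi_1=\varrho_1^m,\qquad\pi_3=1-(1-\varrho_3)^m,\qquad 0 .
\]
With \(\bar\kappa=\pi_1\kappa_1+\pi_3\kappa_3\), we get \(\mathbb E\|K_\xi\|\to\bar\kappa\) and \(\bar K\to-\bar\kappa\Pi\).

Moreover, \(1/h_\xi=N^3\) if the highest type is 1, and \(1/h_\xi=O(N^2)\) otherwise. Expectations weighted by \(1/h_\xi\) therefore concentrate on batches made only of type 1.

We now take limits in (1). On the positive eigenspaces within \(\mathcal S^\perp\), the matrix \(F/\mu\) tends to \(A/h\succ I\). On an eigenspace with eigenvalue \(-\nu<0\), it tends to the scalar
\[
\text{(VR)}\qquad\frac\nu h\Big(\frac{\kappa_1}{1+\bar\kappa}-1\Big),
\]
\[
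\text{(plain)}\qquad-\frac\nu h+\kappa_1\,\frac{\pi_1\kappa_1(1+\kappa_1)+\pi_3\kappa_3(1+\kappa_3)}{1+\bar\kappa}-\kappa_1(1+\kappa_1).
\]

First choose \(\kappa_1>2(1+h/\nu)\) for every negative eigenvalue \(-\nu\). Next choose \(\varrho_1\) so that \(\pi_1\kappa_1\le1/4\), and put \(\kappa_3=1/(2\pi_3)\). Then \(\bar\kappa\le3/4\), and the VR limit exceeds \(1\). The plain limit is at least
\[
-\nu/h+\kappa_1(1+\kappa_3)/4-\kappa_1(1+\kappa_1),
\]
which exceeds \(1\) when \(\varrho_3\) is small. Thus (c) and (d) hold for both estimators when \(N\) is large.

All these choices can be made at once for finitely many saddles. Set
\[
f_i(x)=f(x)+\sum_{x^*}\tfrac12\,\chi_{x^*}(x)\,(x-x^*)^\top(A_i-A)(x-x^*),
\]
where \(A_i\) and \(A\) depend on \(x^*\). The \(\chi_{x^*}\) are smooth cutoffs with disjoint compact supports, equal to \(1\) near \(x^*\). The \(f_i\) have mean \(f\), and \(\nabla f_i(x^*)=0\) and \(\nabla^2f_i(x^*)=A_i\).

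By continuity, Assumption 2 holds for small \(r\). Theorem 2.1 applies with
\[
\mathcal U=x^*+\{z\in\mathcal C(\zeta):\|z\|<r/4\}.
\]
For the stated steps, \(t_k\to\infty\), and \(\sum_ke^{-c/\alpha_k}\to0\) as \(a\to0\).

For the last claim, choose \(r\) so that the Hessian bound holds with \(\delta/2\) on the ball of radius \(2r\). After a small \(C^2\) perturbation, \(f\) has a nondegenerate saddle near \(x^*\), by the inverse function theorem. Assumption 2 for the VR estimator holds there with the same reference matrices. ∎

### Proof of Corollary 2.3

Let \(\mathcal S\) be spanned by the first \(n-1\) coordinates. By Section 2.3, Theorem 2.1 applies with \(r=\infty\), and its constants are independent of \(n\).

A uniform unit vector \(\chi\) satisfies \(\mathbb P(|z^\top\chi|\ge\epsilon)\le2e^{-n\epsilon^2/2}\) for each unit vector \(z\) [19]. Take \(\epsilon=\zeta/4\). Then \(x_0\in\mathcal C(\zeta)\), except with probability \(2e^{-n\epsilon^2/2}\).

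Consider a jump of length \(\varrho\) in direction \(\chi\), from \(v+u\in\mathcal C(\zeta/2)\) to \(v'+u'\). Except with probability \(4e^{-n\epsilon^2/2}\), we have \(|\chi_n|\le\epsilon\) and \(|v^\top\chi|\le\epsilon\|v\|\). In that case,
\[
\|u'\|^2\le(\zeta^2/4+\epsilon^2)(\|v\|^2+\varrho^2),\qquad\|v'\|^2\ge(1-2\epsilon)(\|v\|^2+\varrho^2),
\]
so the new point lies in \(\mathcal C(\zeta)\).

Between jumps, the iterates coincide with an unperturbed run that has an admissible initial memory. By Theorem 2.1, except with probability \(2Te^{-c/\alpha}\), this run keeps \(f>0\) and is in \(\mathcal C(\zeta/2)\) at the next jump. A union bound over at most \(T+1\) segments completes the proof. ∎

### Proof of Proposition 3.1

Put \(A_i=\nabla^2f_i(x^*)\). Almost surely, the martingale \(\sum_k\alpha_k(A_{\xi_k}-A)\) converges. Fix a batch sequence for which it does.

For small steps, each epoch map is the identity plus a contraction. It is therefore bi-Lipschitz, and preimages of null sets are null.

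Fix a small \(\tau>0\) and a ball around \(x^*\) on which \(\|\nabla^2f_i-A_i\|\le\tau\). Group the late epochs into blocks whose total step size \(\tau'\) lies in \([\tau,2\tau]\). In all sufficiently late blocks, the increment of the martingale has norm at most \(\tau^2\). For either estimator, the difference \(\Delta\) between two runs that stay in the ball is mapped, over such a block, to
\[
(I-\tau'A)\Delta+O(\tau^2)\|\Delta\| .
\]
Let \(\Delta_\pm\) be the components of \(\Delta\) in the positive and negative eigenspaces of \(A\). For small \(\tau\), the condition \(\|\Delta_-\|\ge\|\Delta_+\|\) is preserved, and under it \(\|\Delta_-\|\) grows by a fixed factor larger than one.

Hence two distinct runs that remain in the ball forever, from the start of a late block, satisfy \(\|\Delta_-\|<\|\Delta_+\|\) at that time. The starting points of such runs lie on a Lipschitz graph over the positive eigenspace, which is a null set. Take preimages and a countable union over blocks, and apply Fubini's theorem. ∎

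### Proof of Theorem 3.2

Set \(x^*=0\), \(f(0)=0\) and \(A=\nabla^2f(0)\). Choose a small closed ball \(U\) around \(0\) such that, on \(2U\), the Hessian is bounded, \(c\|x\|\le\|\nabla f(x)\|\le C\|x\|\), and \(|f(x)|\le C\|x\|^2\).

Throughout, \(k\) is large, \(x_k\in U\), \(\alpha=\alpha_k\), and \(\mathbb E_k\) is the expectation given \(\mathcal F_k\). The symbol \(\Delta\) denotes the increment from \(k\) to \(k+1\). We have
\[
\mathbb E_k\Delta f\le-\lambda\alpha\|\nabla f(x_k)\|^2+C\alpha^2,\qquad|\Delta f|\le C\alpha\big(\|\nabla f(x_k)\|+\alpha\big).\tag{8}
\]

**Once below the saddle value, the process may never return.** Put \(Y_k=-f(x_k)\), and suppose that \(Y_k\ge R\alpha\) for a large constant \(R\). Then \(\|\nabla f(x_k)\|^2\ge cR\alpha\), and (8) gives
\[
\mathbb E_k\Delta Y\ge\tfrac\lambda2\alpha\|\nabla f(x_k)\|^2,\qquad|\Delta Y|\le C\alpha\|\nabla f(x_k)\|\le Y_k/2 .
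\]
Since \((1+z)^{-1}\le1-z+2z^2\) for \(|z|\le\frac12\),
\[
\mathbb E_k\frac1{Y_{k+1}}\le\frac1{Y_k}-\frac{\alpha\|\nabla f(x_k)\|^2}{Y_k^2}\Big(\frac\lambda2-\frac{2C^2}R\Big)\le\frac1{Y_k}.
\]
Suppose that \(Y_\tau\ge2R\alpha_\tau\) at a large stopping time \(\tau\). By the maximal inequality, \(Y_k\) falls below \(R\alpha_\tau\) before the process leaves \(U\) with conditional probability at most \(1/2\). Hence
\[
\mathbb P\big(x_k\in U\ \text{for all }k\ge\tau,\ \text{and }x_k\to0\ \big|\ \mathcal F_\tau\big)\le\tfrac12 .\tag{9}
\]

**The process reaches this level or leaves \(U\).** We use a Gaussian barrier, as in Hopf's maximum principle. Let
\[
S_k=\{x_k\in U,\ f(x_k)>-2R\alpha_k\},\qquad Z_k=x_k/\sqrt{\alpha_k}.
\]
Choose \(z_0\) along a negative eigenvector of \(A\), so far from \(0\) that \(\frac12z^\top Az\le-3R\) whenever \(\|z-z_0\|\le1\). For large \(k\), the event \(S_k\) then implies \(\varrho:=\|Z_k-z_0\|>1\).

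Because \(\beta<1\), we have \(1/\alpha_{k+1}-1/\alpha_k\to0\). It follows that
\[
\|\Delta Z\|\le C\sqrt\alpha,\qquad\|\mathbb E_k\Delta Z\|\le C\alpha\|Z_k\|,\qquad\mathbb E_k[\Delta Z\,\Delta Z^\top]\succeq\lambda^2\sigma^2\alpha I .
\]
Let \(\varphi(z)=\exp(-\theta\|z-z_0\|^2)\), whose third derivatives are bounded. On \(S_k\), we have \(\|Z_k\|\le(1+\|z_0\|)\varrho\). For a large fixed \(\theta\), Taylor's formula gives
\[
\mathbb E_k\Delta\varphi(Z)\ge\alpha\varphi(Z_k)\varrho^2\big(2\theta^2\lambda^2\sigma^2-C\theta\big)-C_\theta\alpha^{3/2}\ge\alpha\varphi(Z_k)-C_\theta\alpha^{3/2}.
\]
From (8) and \(1/\alpha_{k+1}-1/\alpha_k\to0\), there are \(c_1,C_1>0\) such that
\[
\mathbb E_k\Big[\frac{f(x_{k+1})}{\alpha_{k+1}}-\frac{f(x_k)}{\alpha_k}\Big]\le\alpha\big(C_1-c_1\|Z_k\|^2\big).
\]
Choose \(Q\) such that \(Q\varphi(z)+c_1\|z\|^2\ge C_1+2\) for all \(z\). Then
\[
P_k=f(x_k)/\alpha_k-Q\varphi(Z_k)
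\]
satisfies \(\mathbb E_k\Delta P\le-\alpha_k\) on \(S_k\), for large \(k\). On \(S_k\), both \(P_k\) and \(P_{k+1}\) are bounded below by a constant. Since \(\sum\alpha_k=\infty\), optional stopping shows that, from any large time on, \(S_k\) almost surely fails at some finite \(k\).

**Conclusion.** Fix a large \(k_0\), and let \(\mathcal E=\{x_k\in U\text{ for all }k\ge k_0,\ x_k\to0\}\). For \(k_1\ge k_0\), stop at the first \(\tau\ge k_1\) at which \(S_\tau\) fails. Either \(x_\tau\notin U\) or (9) applies. Thus \(\mathbb P(\mathcal E\mid\mathcal F_{k_1})\le1/2\) for every \(k_1\ge k_0\). Lévy's zero–one law gives \(\mathbb P(\mathcal E)=0\), and a union over \(k_0\) finishes the proof. ∎

### Proof of Corollary 3.3

Take the splitting of Theorem 2.2 with \(N>n\). Add linear terms \(z_i^\top x\) to the \(f_i\), where the vectors \(z_i\) sum to zero and span \(\mathbb R^n\).

These terms change neither \(f\), nor the VR estimator, nor the curvature pairs, so claim 3 follows from Theorem 2.2. The \(f_i\) have Lipschitz gradients, so claim 1 follows from Proposition 3.1. The noise of the plain estimator is now bounded near \(x^*\), with uniformly positive definite covariance. Claim 2 follows from Lemma 1.1 and Theorem 3.2. ∎
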